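# Mixed Polyhedral Approximation along a Basis: Size-Independent Rates under Smoothness and Strong Convexity

Claude

*Autonomous unpublished manuscript*

**Abstract**

The generalized polyhedral approximation algorithm of Bertsekas and Yu lets its user decide which cost components are outer linearized and which are inner linearized. We ask how this decision affects the rate of convergence. We study partitions in which the outer linearized functions have Lipschitz gradients, the inner linearized functions are strongly convex, and the constraint expresses the first group of variables as a linear function of the second. In a network, the outer linearized arcs then form a spanning tree. Let $\kappa$ be the norm of this linear function after scaling by the curvature constants. For scalar components, we prove geometric convergence at a rate that depends only on $\kappa$. For large $\kappa$ the factor per iteration is $1-\Theta\big(1/(\kappa^2\log\kappa)\big)$, in the worst case over problems of all sizes and over the choice among subproblem solutions. We give networks with $m$ arcs and quadratic costs on which the mixed method converges like $4^{-k}$, while pure outer and pure inner linearization, started from the same points, both stall for about $m/2$ iterations. Independence of the number of components persists for components of any bounded dimension. The bound on the dimension is needed: with two components of dimension $d$ and $\kappa=16$, the method can stall for $\exp\big(\Omega(d^{1/3})\big)$ iterations.

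## 1. INTRODUCTION

Our subject is the extended monotropic program

$$
\begin{aligned}&\text{minimize}\quad \sum_{i=1}^m f_i(x_i)\\ &\text{subject to}\quad (x_1,\dots,x_m)\in S,\end{aligned}\tag{1.1}
$$

in which each $f_i:\Re^{n_i}\mapsto(-\infty,\infty]$ is closed, proper and convex, and $S$ is a subspace. The generalized polyhedral approximation (GPA) algorithm of [BeY11] replaces the functions in an index set $\underline I$ by outer linearizations, and those in a set $\bar I$ by inner linearizations. It solves the resulting problem and its dual, and then adds one cutting plane or break point to each approximation.

The distinctive feature of GPA is that both kinds of linearization may be present at once. Bertsekas and Yu prove convergence for this mixed case under a boundedness hypothesis. They give no rate, and suggest choosing $\underline I$ and $\bar I$ so that the iterations are easy to carry out. This leaves a natural question. *Can a suitable mixture converge much faster than either pure method, and if so, which mixture?*

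We show that it can. Suppose that every function is linearized, that $S=\{x\mid x_{\underline I}=Ax_{\bar I}\}$ for some matrix $A$, that the functions in $\underline I$ have Lipschitz gradients, and that those in $\bar I$ are strongly convex. Let $\kappa$ be the scaled norm of $A$ defined in Eq. (2.1), and let $\gamma=\max\{1,\kappa^2\}$. Our results are as follows.

(a) If all components are scalar, GPA reduces its error bound by a factor $\delta\in(0,1)$ within $O\big(\gamma\log(2\gamma)\log(2\gamma/\delta)\big)$ iterations. This holds for all initial approximations and all choices of subproblem solutions. The number of components does not enter (Prop. 4.3).

(b) The order $\kappa^2\log\kappa$, including the logarithm, cannot be improved in a bound of this generality (Prop. 5.1). For small $\kappa$, the worst-case contraction factor is $\kappa^2(1+O(\kappa))$ (Prop. 4.1).

(c) Neither pure method has such a guarantee. There are networks with $2n+2$ arcs, quadratic costs and $\kappa=1/3$, together with initial points, for which the error of the mixed method is at most $86n\cdot4^{-k}$. The duality gap of each pure method exceeds $5n$ throughout its first $n$ iterations (Prop. 6.1).

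(d) For components of dimension at most $d$, there is a geometric rate depending only on $\kappa$ and $d$ (Prop. 4.4). If $\kappa<1/\sqrt3$, the dimension can be dropped as well. For $\kappa=16$ it cannot, even when the subproblem solutions are unique (Prop. 5.2).

We know of no earlier rate for GPA that is independent of $m$ when every function is linearized. The closest results leave part of the cost intact. Bach [Bac15] obtains an $O(1/k)$ rate for a generalized conditional gradient method. Zhou, Gupta, and Udell [ZGU18] prove linear convergence of a cutting plane method for the sum of a Lovász extension and an intact smooth, strongly convex function. In these settings only one kind of linearization is present. In the mixed case, the optimal values of the approximate problems need not be monotone.

With two components, mixed GPA is essentially the double oracle method of game theory [MGB03]. Zhang and Sandholm [ZhS24] give exponential lower bounds for that method, using games in which the larger number wins. We borrow this idea in Prop. 5.2, where the new point is that a bounded ratio of smoothness to strong convexity does not help.

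Other algorithms for problem (1.1) have polynomial guarantees [HoS90], [Chu16], [DJL22]. Under our assumptions, an accelerated primal-dual method that is given the curvature constants needs only $O\big((1+\kappa)\log(1/\delta)\big)$ iterations [ChP11]. We therefore do not claim that GPA is optimal among all algorithms. Note, however, that it uses neither these constants nor any stepsize.

Sections 2 and 3 state the assumptions and put the iteration in a symmetric form. Section 4 contains the upper bounds, and Section 5 the lower bounds. Section 6 treats networks and compares the mixed method with the pure ones.

## 2. THE ALGORITHM AND BASIS PARTITIONS

We write $f^\star$ for the conjugate of $f$. A prime denotes transposition, and $\|\cdot\|$ is the Euclidean or spectral norm. The dual of problem (1.1) is to minimize $\sum_if_i^\star(\lambda_i)$ over $\lambda\in S^\perp$.

Let $\{1,\dots,m\}=\underline I\cup\bar I$ be a partition. At iteration $k=0,1,\dots$, GPA holds a nonempty finite set of slopes $\Lambda_i^k$ for each $i\in\underline I$, and a nonempty finite set of break points $X_i^k$ for each $i\in\bar I$. As in [BeY11], $f_i^\star$ must be subdifferentiable at the slopes, and $f_i$ at the break points. The outer linearizations $\underline f_{i,k}$ and the inner linearizations $\bar f_{i,k}$ are the polyhedral functions determined by

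$$
\underline f_{i,k}(x_i)=\max_{\tilde\lambda\in\Lambda_i^k}\{\tilde\lambda'x_i-f_i^\star(\tilde\lambda)\},\qquad 
\bar f_{i,k}^\star(\lambda_i)=\max_{\tilde x\in X_i^k}\{\lambda_i'\tilde x-f_i(\tilde x)\}.
$$

An iteration has two steps.

(1) **Solution of the approximate problem:** Find any $\hat x^k\in S$ and $\hat\lambda^k\in S^\perp$ with $\hat\lambda_i^k\in\partial\underline f_{i,k}(\hat x_i^k)$ for $i\in\underline I$, and $\hat\lambda_i^k\in\partial\bar f_{i,k}(\hat x_i^k)$ for $i\in\bar I$.

(2) **Enlargement:** For $i\in\underline I$, add a subgradient of $f_i$ at $\hat x_i^k$ to the slopes. For $i\in\bar I$, add a subgradient of $f_i^\star$ at $\hat\lambda_i^k$ to the break points.

For notational convenience, we let the iteration continue even after an optimal pair has been found.

We call the partition a *basis partition* if the following hold:

(a) $S=\{x\mid x_{\underline I}=Ax_{\bar I}\}$ for some matrix $A$. Hence $S^\perp=\{\lambda\mid\lambda_{\bar I}=-A'\lambda_{\underline I}\}$.

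(b) For $i\in\underline I$, $f_i$ is real-valued and $\nabla f_i$ is Lipschitz with constant $L_i>0$.

(c) For $i\in\bar I$, $f_i$ is strongly convex with modulus $\mu_i>0$. It may be nondifferentiable and extended real-valued.

Condition (a) is a Tucker representation of $S$ in the sense of [Roc84]. Let $L$ and $\mu$ be the block diagonal matrices whose blocks are $L_i$ and $\mu_i$ times the identity, and set

$$
\kappa=\big\|L^{1/2}A\mu^{-1/2}\big\|,\qquad \gamma=\max\{1,\kappa^2\}.\tag{2.1}
$$

For a basis partition, the algorithm is well defined from any initial sets. The approximate problem is a linear program, in which $x_{\bar I}$ ranges over a nonempty polytope. The functions that are differentiated in step (2) are differentiable everywhere.

Problem (1.1) has a unique solution $x^*$, since its cost is strongly convex in $x_{\bar I}$. The gradients $\lambda_i^*=\nabla f_i(x_i^*)$, $i\in\underline I$, determine a dual solution $\lambda^*$, and there is no duality gap.

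We use three measures of error. The first is the duality gap of the current pair,

$$
\Gamma_k=\sum_if_i(\hat x_i^k)+\sum_if_i^\star(\hat\lambda_i^k),
$$

which is the sum of the primal and dual suboptimalities. The second is the computable error bound of [BeY11],

$$
\epsilon_k=\sum_{i\in\underline I}(f_i-\underline f_{i,k})(\hat x_i^k)+\sum_{i\in\bar I}(f_i^\star-\bar f_{i,k}^\star)(\hat\lambda_i^k).
$$

The third, denoted $P_k$, is the same expression evaluated at $(x^*,\lambda^*)$ in place of $(\hat x^k,\hat\lambda^k)$. It is nonincreasing in $k$.

## 3. A SYMMETRIC FORM OF THE ITERATION

The algorithm is unaffected by a rescaling of the individual components. We may thus assume that $L_i=\mu_i=1$, so that $\kappa=\|A\|$. Define

$$
\psi_i(y)=\begin{cases}f_i(x_i^*+y)-f_i(x_i^*)-y'\lambda_i^*&\text{if } i\in\underline I,\\ f_i^\star(\lambda_i^*+y)-f_i^\star(\lambda_i^*)-y'x_i^*&\text{if } i\in\bar I.\end{cases}
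$$

Each $\psi_i$ is convex, has a 1-Lipschitz gradient, and satisfies $\psi_i(0)=0$ and $\nabla\psi_i(0)=0$. Therefore

$$
0\le\psi_i(y)\le\tfrac12\|y\|^2,\qquad \psi_i^\star(z)\ge\tfrac12\|z\|^2.\tag{3.1}
$$

The same translation turns $\underline f_{i,k}$, or $\bar f_{i,k}^\star$, into a function $\psi_{i,k}$ that is a maximum of finitely many tangents of $\psi_i$. Put

$$
(y_i^k,z_i^k)=\begin{cases}(\hat x_i^k-x_i^*,\ \hat\lambda_i^k-\lambda_i^*)&\text{if } i\in\underline I,\\ (\hat\lambda_i^k-\lambda_i^*,\ \hat x_i^k-x_i^*)&\text{if } i\in\bar I,\end{cases}
\qquad K=\begin{pmatrix}0&A\\-A'&0\end{pmatrix}.
$$

Step (1) now reads

$$
y^k=Kz^k,\qquad z_i^k\in\partial\psi_{i,k}(y_i^k)\quad\text{for all } i,\tag{3.2}
$$

and step (2) adds the tangent of $\psi_i$ at $y_i^k$. The matrix $K$ is skew-symmetric and has norm $\kappa$. Finally, let

$$
p_{i,k}=-\psi_{i,k}(0),\qquad Q_k=-\sum_i\psi_{i,k}(y_i^k),
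$$

and note that $P_k=\sum_ip_{i,k}$.

**Proposition 3.1: (Comparison of the Error Measures)** For a basis partition and all $k$,

$$
P_k\le Q_k\le\epsilon_k\le(1+\kappa^2)Q_k,\qquad \tfrac12\|z^k\|^2\le\Gamma_k\le\epsilon_k,\qquad \|y^k\|^2\le2\kappa^2Q_k.\tag{3.3}
$$

Furthermore, for all $i$ and $y$,

$$
-\psi_{i,k}(y)\le p_{i,k}+\sqrt{2p_{i,k}}\,\|y\|.\tag{3.4}
$$

**Proof:** By Eq. (3.2), we have $\psi_{i,k}(y_i^k)+\psi_{i,k}^\star(z_i^k)=(y_i^k)'z_i^k$. The right-hand sides add up to zero, by skew-symmetry. Hence

$$
Q_k=\sum_i\psi_{i,k}^\star(z_i^k).
$$

Since $\psi_{i,k}^\star\ge-\psi_{i,k}(0)$ and $\psi_{i,k}^\star\ge\psi_i^\star$, we obtain $Q_k\ge P_k$ and $Q_k\ge\frac12\|z^k\|^2$. The latter inequality gives $\|y^k\|^2\le2\kappa^2Q_k$. The other assertions of Eq. (3.3) follow from Eq. (3.1) and the identities

$$
\epsilon_k=\sum_i\psi_i(y_i^k)+Q_k,\qquad \Gamma_k=\sum_i\psi_i(y_i^k)+\sum_i\psi_i^\star(z_i^k).
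$$

To prove Eq. (3.4), let $a'y-p_{i,k}$ be a tangent that attains the maximum defining $\psi_{i,k}$ at the origin. It lies below $\frac12\|y\|^2$, so $\|a\|^2\le2p_{i,k}$. **Q.E.D.**

## 4. RATE OF CONVERGENCE ANALYSIS

Throughout this section the partition is a basis partition. The initial sets, and the choices made in step (1), are arbitrary.

### 4.1 Weak Coupling

**Proposition 4.1: (Contraction for Small $\kappa$)** Let $\omega=\big(\kappa+\sqrt{1+\kappa^2}\big)^2$. For components of any dimension,

$$
P_{k+1}\le\kappa^2\omega P_k,\qquad \epsilon_k\le(1+\kappa^2)\,\omega P_k.
$$

In particular, convergence is geometric if $\kappa<1/\sqrt3$.

**Proof:** Add Eq. (3.4) over $i$, and use the Cauchy-Schwarz inequality and Eq. (3.3). This gives

$$
Q_k\le P_k+\sqrt{2P_k}\,\|y^k\|\le P_k+2\kappa\sqrt{P_kQ_k},
$$

so $Q_k\le\omega P_k$. The bound on $\epsilon_k$ follows.

Since $\nabla\psi_i$ is 1-Lipschitz, the tangent at $y_i^k$ has value at least $-\frac12\|y_i^k\|^2$ at the origin. Thus $P_{k+1}\le\frac12\|y^k\|^2\le\kappa^2Q_k$. **Q.E.D.**

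The factor $\kappa^2\omega=\kappa^2(1+O(\kappa))$ is correct to leading order. Take two scalar components with cost $x^2/2$, let $A=\kappa\le1/2$, and start each component from the tangent at 1. For this cost, the highest tangent at a point $y$ is the one whose point of tangency is nearest to $y$. Since $\kappa^k+\kappa^{k+1}\le\kappa^{k-1}-\kappa^{k+1}$, the vectors $z^k=K^k(1,1)'$ satisfy Eq. (3.2). They give $P_k=\kappa^{2k}P_0$.

### 4.2 Scalar Components

For large $\kappa$, we estimate the total error of all future iterations, one component at a time. Define

$$
b_{i,k}=\max\Big\{0,\ -\psi_{i,k}(y_i^k)-\frac{\|y_i^k\|^2}{4\gamma}\Big\}.
$$

By Eq. (3.3), the subtracted quadratic terms add up to at most $Q_k/2$. Therefore

$$
Q_k\le2\sum_ib_{i,k}.\tag{4.1}
$$

Fix an iteration $n$, and let $k\ge n$. Since $\psi_{i,k}\ge\psi_{i,n}$, Eq. (3.4) shows that

$$
b_{i,k}\le\max\Big\{0,\ p_{i,n}+\sqrt{2p_{i,n}}\,\|y_i^k\|-\frac{\|y_i^k\|^2}{4\gamma}\Big\}.
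$$

By maximizing the quadratic on the right, and by locating its positive root, we obtain

$$
b_{i,k}\le3\gamma p_{i,n},\qquad\qquad b_{i,k}>0\ \Longrightarrow\ \|y_i^k\|\le7\gamma\sqrt{p_{i,n}}.\tag{4.2}
$$

Both bounds involve only the error of component $i$ itself. This is what will remove $m$ from the rate.

The next proof uses the product inequality from Radzik's analysis of Newton's method [Rad92], which we rederive as Eq. (4.4).

**Proposition 4.2: (Total Contribution of a Scalar Component)** If $n_i=1$, then for every $n$,

$$
\sum_{k=n}^\infty b_{i,k}\le3\gamma\,(15+2\log_2\gamma)\,p_{i,n}.
$$

**Proof:** We drop the index $i$, and write

$$
p=p_{i,n},\qquad B=3\gamma p,\qquad R=7\gamma\sqrt p.
$$

By Eq. (4.2), we may assume that $p>0$. Fix $\beta\in(0,B)$. Let $u_1,u_2,\dots$ be the points $y^k$ with $k\ge n$, $b_k>\beta$ and $y^k\ge0$, in order of appearance. They lie in $[0,R]$. Put

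$$
h_l=\psi(u_l)+\beta\ge\beta,\qquad s_l=\nabla\psi(u_l)\ge0.
$$

When $u_{l+1}$ is generated, the approximation contains the tangent at $u_l$, and its value at $u_{l+1}$ is less than $-\beta$. Hence $h_l+s_l(u_{l+1}-u_l)<0$. So whenever $u_l$ has a successor,

$$
s_l>0,\qquad R\ge u_l-u_{l+1}>h_l/s_l.\tag{4.3}
$$

By convexity, $h_l\ge h_{l+1}+s_{l+1}(u_l-u_{l+1})$. Together with Eq. (4.3), this yields $h_{l+1}/h_l+s_{l+1}/s_l\le1$, and therefore

$$
h_{l+1}s_{l+1}\le\tfrac14h_ls_l.\tag{4.4}
$$

Since $\beta\le R^2/2$, we have $h_1s_1\le(R^2/2+\beta)R\le R^3$. On the other hand, Eq. (4.3) gives $h_ls_l>\beta^2/R$ whenever $u_l$ has a successor. It follows that there are at most $2+\log_2(R^2/\beta)$ points $u_l$.

The same argument applies on the negative halfline. Thus at most $4+2\log_2(R^2/\beta)$ indices $k\ge n$ have $b_k>\beta$. No index has $b_k>B$, so

$$
\sum_{k\ge n}b_k\le\int_0^B\Big(4+2\log_2\frac{R^2}\beta\Big)\,d\beta=B\Big(4+\frac2{\ln2}+2\log_2\frac{49\gamma}3\Big)\le B\,(15+2\log_2\gamma).
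$$

**Q.E.D.**

We can now prove the main upper bound.

**Proposition 4.3: (Size-Independent Rate)** Let the partition be a basis partition with $n_i=1$ for all $i$, and let $N_\kappa=6\gamma(15+2\log_2\gamma)$. Then for all $k$,

$$
\Gamma_k\le\epsilon_k\le(1+\kappa^2)\,N_\kappa\Big(1-\frac1{N_\kappa}\Big)^kP_0,
$$

where $P_0\le\epsilon_0$.

**Proof:** Let $U_n=\sum_{k\ge n}Q_k$. By Eq. (4.1), Prop. 4.2, and Eq. (3.3),

$$
U_n\le N_\kappa P_n\le N_\kappa Q_n=N_\kappa(U_n-U_{n+1}).
$$

Hence $U_{n+1}\le(1-1/N_\kappa)U_n$, and

$$
Q_k\le U_k\le(1-1/N_\kappa)^kN_\kappa P_0.
$$

The result follows from Eq. (3.3). **Q.E.D.**

### 4.3 Components of Bounded Dimension

In higher dimension, a packing argument takes the place of Eq. (4.4).

**Proposition 4.4:** Let the partition be a basis partition with $n_i\le d$ for all $i$, and let $J=\lceil(29\gamma)^{d+1}\rceil$. Then $P_{n+J}\le P_n/2$ for every $n$. By Prop. 4.1, $\epsilon_k$ therefore converges geometrically, at a rate that depends only on $\kappa$ and $d$.

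**Proof:** Fix $i$ with $p=p_{i,n}>0$; for the other components, $b_{i,k}=0$ for all $k\ge n$. Suppose that $n\le j<k$ and $b_{i,k}>p/8$. The tangent at $y_i^j$ lies below $\psi_{i,k}$, so

$$
0\le\psi_i(y_i^k)\le\psi_{i,k}(y_i^k)+\tfrac12\|y_i^k-y_i^j\|^2<-\frac p8+\tfrac12\|y_i^k-y_i^j\|^2.
$$

Thus the points $y_i^k$ with $b_{i,k}>p/8$ are more than $\sqrt p/2$ apart. They lie in a ball of radius $7\gamma\sqrt p$, so a comparison of volumes shows that there are at most $(1+28\gamma)^d$ of them.

Using Eqs. (4.1) and (4.2) and the monotonicity of $P_k$, we obtain

$$
JP_{n+J}\le\sum_{k=n}^{n+J-1}Q_k\le2\Big(\frac J8+3\gamma(29\gamma)^d\Big)P_n\le\frac J2P_n.
$$

**Q.E.D.**

## 5. LOWER BOUNDS

### 5.1 Sharpness for Scalar Components

The next example combines two effects. The components come into play one at a time, which accounts for the factor $\kappa^2$. Each of them then needs about $\log\kappa$ refinements. The size of the example grows with the number of iterations, and we specify the solution to be used in step (1).

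**Proposition 5.1: (Matching Lower Bound)** There is an absolute constant $C$ with the following property. For every $\bar\kappa\ge72$ and every $n$, there exist a problem with scalar components, a basis partition with $\kappa\le\bar\kappa$, and a run of GPA such that $P_0>0$ and

$$
\Gamma_k\ge\tfrac12P_0\exp\Big(-\frac{Ck}{\bar\kappa^2\ln\bar\kappa}\Big),\qquad k=0,\dots,n.
$$

**Proof:** Let

$$
H=\lfloor\log_3(\bar\kappa/24)\rfloor\ge1,\qquad T=16\cdot9^H,\qquad\alpha=\tfrac34,\qquad \Delta=\frac T{4H}.
$$

For $l=0,\dots,H-1$, let $\tau_l=1-l/(4H)\in(\alpha,1]$ and $\eta_l=-\tau_lT$. The points $\eta_l$ increase with spacing $\Delta$.

*(1) A function that is resolved slowly.* Let $\ell(y)=\alpha y-\alpha^2/2$ and $d_l=-\ell(\eta_l)\in(0,T]$. Define $g(y)=y^2/2$ for $y\ge0$, and $g=0$ on $[\eta_{H-1},0]$. Put $\sigma_{H-1}=0$. For $l=H-1,\dots,1$, set

$$
\sigma_{l-1}=\sigma_l+\frac{2\big(g(\eta_l)+d_l\big)}\Delta,
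$$

and extend $g$ to $[\eta_{l-1},\eta_l]$ by letting its derivative vary linearly from $-\sigma_{l-1}$ to $-\sigma_l$. To the left of $\eta_0$, let $g$ be affine with slope $-\sigma_0$. Then

$$
g(\eta_{l-1})-\sigma_{l-1}\Delta=g(\eta_l)-\tfrac12\Delta(\sigma_{l-1}-\sigma_l)=-d_l.\tag{5.1}
$$

In words, the tangent at $\eta_{l-1}$ meets $\ell$ at $\eta_l$.

Equation (5.1) also shows that $g(\eta_l)\le\sigma_l\Delta$ for all $l$. Hence $\sigma_{l-1}\le3\sigma_l+8H$, so $\sigma_0\le4H\cdot3^{H-1}\le\Delta$. It follows that $g$ is convex and has a 1-Lipschitz derivative.

*(2) The coupling matrix.* Choose an integer $J$ with $JH>n$. Let

$$
W=\frac{T-\alpha}2,\qquad\rho=\frac W{W+1}.
$$

Define positive numbers $c_j$ and $u_j$ by

$$
c_j^2=\rho^j,\quad u_j^2=(\alpha T-W)c_j^2\quad(0\le j<J),\qquad c_J^2=\frac{\rho^J}{1-\rho}.
$$

For $j<J$, we then have $\sum_{i>j}c_i^2=Wc_j^2$ and $u_j^2\ge Tc_j^2/4$.

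Denote the coordinate vectors of $\Re^{2J+1}$ by $e_0,\dots,e_J,\tilde e_0,\dots,\tilde e_{J-1}$. For $j<J$, let

$$
Z^j=\alpha c_je_j+\sum_{i>j}c_ie_i+u_j\tilde e_j,\qquad Y^j=Z^j-(T+\alpha)c_je_j.
$$

A direct calculation gives

$$
(Z^j)'Y^j=(W-\alpha T)c_j^2+u_j^2=0,
$$

$$
(Z^i)'Y^j+(Z^j)'Y^i=(W-T)c_j^2+(W+\alpha)c_j^2=0,\qquad i<j.
$$

The vectors $Z^j$ are linearly independent. Let $V$ be their span, and let $D$ be the linear map on $V$ with $DZ^j=Y^j$. The preceding identities say that $v'Dv=0$ for all $v\in V$.

For $v=\sum_j\nu_jZ^j$, we have $\|v\|^2\ge\frac T4\sum_j\nu_j^2c_j^2$, and hence

$$
\|Dv\|\le\Big(1+\frac{2(T+\alpha)}{\sqrt T}\Big)\|v\|\le3\sqrt T\,\|v\|.
$$

Let $\Pi$ be the orthogonal projection onto $V$, and put

$$
A=D\Pi-\big((I-\Pi)D\Pi\big)'.
$$

The matrix $A$ agrees with $D$ on $V$. It is skew-symmetric, because $\Pi D\Pi$ is. Moreover, $\|A\|\le6\sqrt T=24\cdot3^H\le\bar\kappa$.

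*(3) The problem.* To the coordinate $e_j$, assign the function $c_j^2g(y/c_j)$, with initial tangents at $\alpha c_j$ and at all the points $\tau_lc_j$. To the coordinate $\tilde e_j$, assign the function $y^2/2$, with initial tangents at 0 and at all the points $\tau_lu_j$.

Let $\underline I$ and $\bar I$ be two copies of the set of coordinates, with $x_{\underline I}=Ax_{\bar I}$. On $\underline I$ the costs are the assigned functions, and on $\bar I$ they are their conjugates. This is a basis partition with $L_i=\mu_i=1$. The optimal pair is $(0,0)$, and the functions $\psi_i$ are the assigned functions.

Since $-A'=A$, a vector that is the same on both copies satisfies Eq. (3.2) if, on one copy, $y=Az$ and the subgradient conditions hold.

*(4) The run.* We claim that at iteration $k=jH+l$, where $j<J$ and $l<H$, we may take

$$
(z^k,y^k)=\tau_l(Z^j,Y^j)
$$

on both copies. The relation $y^k=Az^k$ holds by construction. We check the subgradient conditions, assuming that the earlier iterations were as claimed.

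(a) On the coordinates $e_i$ with $i>j$, and on all the coordinates $\tilde e_i$, the pair $(z_i^k,y_i^k)$ consists of the slope and the point of tangency of an initial tangent.

(b) On the coordinates $e_i$ with $i<j$, the pair is $(0,0)$. The approximation contains the tangent at $c_i\eta_{H-1}$, which is the zero function.

(c) On the coordinate $e_j$, the pair is $(\alpha\tau_l,\eta_l)$ in units of $c_j$. The highest initial tangent at $\eta_l$ is $\ell$. If $l=0$, the subdifferential is $\{\alpha\}=\{\alpha\tau_0\}$. If $l\ge1$, the highest of the added tangents is the one at $\eta_{l-1}$. By Eq. (5.1), the subdifferential is then $[-\sigma_{l-1},\alpha]$, which contains $\alpha\tau_l$.

This proves the claim. Counting both copies, we have $P_0=\alpha^2\sum_jc_j^2=\alpha^2(W+1)$. By Eq. (3.3),

$$
\Gamma_k\ge\tau_l^2\|Z^j\|^2\ge\alpha^2W\rho^j=P_0\,\rho^{j+1}\ge\tfrac12P_0\exp\Big(-\frac k{HW}\Big).
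$$

Finally, $HW\ge7H\cdot9^H$, which is at least a constant multiple of $\bar\kappa^2\ln\bar\kappa$. **Q.E.D.**

### 5.2 Components of Large Dimension

We now show that the dimension cannot be removed from Prop. 4.4. We use a standard form of the Johnson-Lindenstrauss lemma [JoL84]. Given $N\ge2$ vectors of norm at most 2 and $\eta\in(0,1)$, there is a linear map into a space of dimension $O(\eta^{-2}\log N)$ that changes all their inner products, including their squared norms, by at most $\eta$.

**Proposition 5.2: (Stalling with Two Components)** For each integer $h\ge2$, there exist a problem with two components of dimension $O(h^3)$, a basis partition with $\kappa=16$, and initial sets of one element each, such that $\epsilon_0\le4$ and the following holds. In each of the first $2^h-2$ iterations, the pair in step (1) is unique, and the cost of $\hat x^k$ exceeds the optimal value by at least 1.

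**Proof:** Let $N=2^h$, and identify $j=0,\dots,N-1$ with binary strings of length $h$. Take orthonormal vectors $e_{-1},\dots,e_{N-1}$, together with one further orthonormal vector $e_\pi$ for each string $\pi$ of length less than $h$. Define

$$
u_j=e_{j-1}+\frac1{\sqrt h}\sum_{\pi:\ \pi1\text{ is a prefix of }j}e_\pi,\qquad 
v_j=e_j+\frac1{\sqrt h}\sum_{\pi:\ \pi0\text{ is a prefix of }j}e_\pi.
$$

This is the usual dyadic representation of the relation $j>l$. We have $\|u_j\|^2+\|v_j\|^2=3$, and

$$
u_j'v_l=\begin{cases}1+1/h&\text{if }j=l+1,\\1/h&\text{if }j>l+1,\\0&\text{if }j\le l.\end{cases}
$$

Apply the lemma with $\eta=1/(8h)$, and keep the same names for the images, which have dimension $O(h^3)$. Let $s^j=(u_j,v_j)/4$, so that $\|s^j\|\le1/2$. Define the skew-symmetric matrix $A$ by $A(u,v)=16(v,-u)$.

The numbers $M_{jl}=(s^j)'As^l=u_j'v_l-v_j'u_l$ satisfy $M_{jl}=-M_{lj}$, as well as

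$$
1+\frac3{4h}\le M_{l+1,l}\le1+\frac5{4h},\qquad 0<M_{jl}\le\frac5{4h}\quad\text{if }j>l+1.\tag{5.2}
$$

For $1\le j<N$, let $w^j=As^{j-1}$, and put

$$
\Phi(x)=\max_{1\le j<N}\Big\{(w^j)'(x-s^j)+\tfrac12\|x-s^j\|^2\Big\}.
$$

This function is strongly convex with modulus 1. At $x=s^l$ with $l\ne j$, the $j$th term is at most

$$
M_{l,j-1}-M_{j,j-1}+\tfrac12\le0,
$$

by Eq. (5.2). Hence, for all $j\ge1$,

$$
\Phi(s^j)=0,\qquad w^j\in\partial\Phi(s^j),\qquad \nabla\Phi^\star(w^j)=s^j,\qquad\Phi^\star(w^j)=M_{j,j-1}.\tag{5.3}
$$

Consider the problem of minimizing $\Phi^\star(x_1)+\Phi(x_2)$ subject to $x_1=Ax_2$. Take $\underline I=\{1\}$ and $\bar I=\{2\}$, and let both initial sets be $\{s^1\}$. The problem coincides with its dual, and there is no duality gap, so its optimal value is 0.

Suppose that both sets equal $\{s^1,\dots,s^j\}$, where $j\le N-2$. The approximate problem is then

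$$
\begin{aligned}&\text{minimize}\quad\max_{1\le l\le j}(s^l)'Ax_2\\&\text{subject to}\quad x_2\in\operatorname{conv}\{s^1,\dots,s^j\}.\end{aligned}
$$

At $x_2=s^j$ its cost is 0, and the maximum is attained only for $l=j$. At any other feasible point, the term $l=j$ is positive. Thus the unique solution pair has

$$
\hat x_2=\hat\lambda_1=s^j,\qquad\hat x_1=\hat\lambda_2=w^{j+1}.
$$

By Eq. (5.3), both sets are enlarged by $s^{j+1}$, and the true cost of this iterate is $M_{j+1,j}\ge1$. The result follows by induction, since $\epsilon_0=2M_{2,1}\le4$. **Q.E.D.**

## 6. APPLICATION TO NETWORK OPTIMIZATION

### 6.1 Spanning Tree Partitions

Let $S$ be the circulation subspace of a connected directed graph, with one scalar cost per arc. Condition (a) of Section 2 holds exactly when $\underline I$ is a spanning tree. The columns of $A$ are then the signed incidence vectors of the tree paths that close the fundamental cycles. The tree arcs must have smooth costs, while the other arcs may have capacity constraints.

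Bounding the spectral norm by the Frobenius norm, we obtain

$$
\kappa^2\le\sum_{j\in\bar I}\frac1{\mu_j}\sum_{i\in\text{path}(j)}L_i.
$$

There is also a local bound. Suppose that each of these paths has at most $r$ arcs, that each tree arc lies on at most $c$ paths, and that $L_i\le\chi\mu_j$ whenever $i$ lies on the path of $j$. The squared spectral norm is at most the product of the largest absolute row and column sums, so $\kappa^2\le\chi cr$. For example, in a ladder graph, the tree formed by one rail and all the rungs gives $\kappa^2\le6\chi$, whatever the length of the ladder.

These are the familiar stretch and congestion-dilation bounds for tree preconditioners [BoH03]. In the present setting they suggest a rule for choosing the partition: outer linearize a spanning tree of arcs with low curvature, and inner linearize the remaining arcs.

### 6.2 Comparison with the Pure Methods

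We finally show that the absence of $m$ from the rate is due to the mixing, and not merely to smoothness and strong convexity. Fix $n\ge1$ and numbers $2>a_1>\dots>a_n>1$. Consider two graphs that share one node.

(a) A *cycle* of $n+1$ arcs. For $i=1,\dots,n$, arc $i$ has cost $x^2/2$ and initial points $\{-40n,a_i,2\}$. The remaining arc has cost $9nx^2/2$ and initial points $\{-2,2\}$.

(b) A *bundle* of $n$ parallel arcs and one return arc. The parallel arcs have the same costs and initial points as arcs $1,\dots,n$ of the cycle. The return arc has cost $x^2/(18n)$ and initial points $\{-18n,18n\}$.

The initial points serve as break points on inner linearized arcs, and as points of tangency on outer linearized arcs. The optimal flow is zero, and the initial points of every arc bracket it. Let the spanning tree consist of arcs $1,\dots,n$ of the cycle and the return arc of the bundle.

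**Proposition 6.1: (Mixed versus Pure Linearization)** In the preceding network, for all choices made in step (1):

(a) With the spanning tree partition, $\Gamma_k\le86n\cdot4^{-k}$ for all $k$.

(b) With pure inner linearization, and also with pure outer linearization, $\Gamma_k>5n$ for $k=0,\dots,n-1$.

**Proof:** (a) The matrix $A$ is block diagonal, with one column of $n$ ones and one row of $n$ ones. Both scaled blocks have norm $1/3$, so $\kappa=1/3$. Each of the $2n$ arcs with cost $x^2/2$ contributes at most 2 to $P_0$, and each of the other two arcs contributes $18n$. Thus $P_0\le40n$. In Prop. 4.1, we have $\kappa^2\omega<1/4$ and $(1+\kappa^2)\omega<2.15$, and the bound follows.

(b) Both pure methods are well defined, since the zero flow and the zero prices lie in the convex hulls of the initial break points and slopes. The two graphs do not interact.

Consider pure inner linearization on the cycle. All its arcs carry the same flow $\hat x$, and their prices $\hat\lambda_i$ add up to zero. Call an arc $i\in\{1,\dots,n\}$ *unrefined* if it has no break point in $(-40n,a_i)$.

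Suppose that $\hat x<a_i$ for an unrefined arc $i$. Its price is then at most the chord slope $(a_i-40n)/2$. Every arc has a break point at $2>\hat x$, so its price is at most the derivative of its cost at 2. The prices therefore add up to at most

$$
\frac{2-40n}2+2(n-1)+18n<0,
$$

which is a contradiction. Hence $\hat x\ge a_i$ for every unrefined arc $i$.

If $\hat x>a_i$, then $\hat\lambda_i\ge a_i$. The new break point of arc $i$ equals $\hat\lambda_i$, so the arc remains unrefined. Since the numbers $a_i$ are distinct, at most one arc ceases to be unrefined in each iteration. Thus some arc is unrefined in each of the first $n$ iterations. In these iterations $\hat x>1$, and the cost of the cycle is $5n\hat x^2>5n$.

Pure outer linearization of the bundle is pure inner linearization of its dual. The dual has one common price, $n$ costs $\lambda^2/2$, and one cost $9n\lambda^2/2$. Its initial break points are those of the cycle. The preceding argument therefore shows that the dual suboptimality exceeds $5n$ in each of the first $n$ iterations. **Q.E.D.**

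## 7. CONCLUSIONS

We have shown that the choice between inner and outer linearization can change the order of the number of iterations. For a basis partition with scalar components, the rate of GPA is governed by the single number $\kappa$, and its worst-case order has been determined for both small and large $\kappa$. The pure methods can need a number of iterations proportional to the number of arcs, even with quadratic costs. For components of large dimension, the mixed method has a dimension-free rate when the coupling is weak, and can stall when it is not.

Some questions remain. We do not know the value of $\kappa$, between $1/\sqrt3$ and 16, at which dimension-free convergence is lost. The bounds of Props. 4.4 and 5.2 differ in their dependence on the dimension. We also do not know whether the lower bound of Prop. 5.1 can be attained on a network, or with unique subproblem solutions.
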